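\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,natbib}
\usepackage[margin=1in]{geometry}
\let\hat\widehat
\let\tilde\widetilde
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BR}{\mathrm{BR}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
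\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\Large\textbf{Thompson Sampling for Low-rank Tensor Bandits:\\
Sharp Bayes Regret With and Without Forced Exploration}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Online platforms often choose a combination of several entities for a visitor who is described by several attributes. The mean rewards then form an order-$d$ tensor with $d_0$ context modes and $d_1=d-d_0$ decision modes, each of size at most $p$. Zhou, Hao, Wen, Zhang and Sun bounded the $n$-round Bayes regret of approximate Thompson sampling for tensor bandits by $\tilde\cO(\sqrt{p^dn})$ plus a Hellinger error, and asked how low rank can be brought into the analysis, even for matrices. We answer this question in two parts. First, suppose that about $\sqrt{pn}$ decisions are made uniformly at random. Then $p^d$ can be replaced by $p$, for every prior on bounded, well-conditioned tensors of fixed Tucker rank and any number of context modes. This rate is optimal up to logarithms, and it extends to Gaussian factor priors. Second, without the random decisions, the worst-case Bayes regret of exact Thompson sampling over such priors is $\sqrt{p^dn}$ up to logarithms when $d_0=0$. When $d_0\ge1$ it is $\sqrt{p^{d_1+1}n}$ up to logarithms and a factor $p^{\varepsilon}$, at rank $\cO(\varepsilon^{-3})$. In particular, on a user--item matrix, Thompson sampling with the true prior can be almost as slow as learning every user separately.
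\end{abstract}

\section{Introduction}

Tensors describe rewards that depend on several categorical factors at once. The value of showing an advertisement, for instance, depends on the user, the day, the advertisement and the page on which it appears. The platform observes the first two factors and chooses the last two. It cannot try every combination, so it must generalize from some entries of the reward tensor to others. Low rank is the usual assumption that makes this possible: a tensor with $p^d$ entries and bounded Tucker rank has only $\cO(p)$ parameters.

\citet{zhou} formalized this problem as the stochastic low-rank tensor bandit. For the case without context they analyzed \texttt{tensor elimination} and \texttt{tensor epoch-greedy}. Their best method in experiments, and the one they designed for contexts, was an approximation of Thompson sampling (TS). Yet their guarantee for approximate TS, stated without context, is
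\begin{equation}\label{eq:old}
\BR_n=\tilde\cO\Big(\sqrt{p^dn}+\sum_{t=1}^n\EE H_t\Big),
\end{equation}
where $H_t$ is the Hellinger distance between the law of the sampled action and the posterior law of the optimal action. The first term is the regret of a bandit with $p^d$ unrelated arms. They expected that it could be improved, posed the use of low rank as an open problem for both tensors and matrices, and suggested that further assumptions on the prior might be needed.

We show that the shape of the prior can be left arbitrary, provided that a vanishing fraction of the rounds is spent on uniform exploration. We call the resulting algorithm \texttt{forced TS}. Theorem~\ref{thm:main} states that it satisfies \eqref{eq:old} with $p$ in place of $p^d$, for every prior on bounded, well-conditioned low-rank tensors, with or without context. The exponent of $p$ does not depend on the order, and there is no initialization cost of order $p^{d/2}$. The exploration schedule depends only on $p$.

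We then determine what happens without forced exploration. If $d_0=0$, the first term of \eqref{eq:old} cannot be improved for exact TS, even at rank two. If $d_0\ge1$, the worst-case exponent of $p$ tends to $(d_1+1)/2$ as the rank grows through constants (Theorem~\ref{thm:exact}). Thus exact TS is polynomially suboptimal for every order $d\ge2$ and every division of the modes. With two or more decision modes, order $\sqrt{pn}$ departures from TS are also necessary for the optimal rate (Theorem~\ref{thm:budget}). Table~\ref{tab} compares the bounds.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Algorithm & Setting & Regret\\\hline
approximate TS \citep{zhou} & $d_0=0$ & $\tilde\cO(p^{d/2}n^{1/2})$\\\hline
\texttt{tensor elimination} \citep{zhou} & $d_0=0$, $d\ge3$ & $\tilde\cO(p^{d/2}+p^{(d-1)/2}n^{1/2})$\\\hline
\texttt{RS-RMIN} \citep{jedra} & $d_0=d_1=1$ & $\tilde\cO(p^{3/4}n^{1/2})$\\\hline
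\texttt{forced TS} (Theorems~\ref{thm:main}, \ref{thm:budget}) & all $d_0,d_1$ & $\tilde\Theta(p^{1/2}n^{1/2})$\\\hline
exact TS (Theorem~\ref{thm:exact}) & $d_0=0$ & $\tilde\Theta(p^{d/2}n^{1/2})$\\\hline
exact TS (Theorem~\ref{thm:exact}) & $d_0\ge1$ & $\Omega(p^{(d_1+1)/2-\varepsilon}n^{1/2})$\\\hline
\end{tabular}
\caption{\label{tab}Regret for well-conditioned tensors of fixed order and rank, omitting Hellinger terms. Tildes hide logarithms. The second and third bounds are frequentist. The others concern Bayes regret under the worst prior. The last bound is tight up to $p^\varepsilon$ and logarithms.}
\end{table}

Three lines of earlier work are relevant. The first is the Bayesian analysis of TS. We use the observation of \citet{rvr14} that any valid confidence bound controls its regret. The information ratio \citep{rvr16} and its extension to approximate samplers \citep{qin} lead to \eqref{eq:old}. For contextual problems, \citet{zhang} and \citet{neu} obtain bounds in which the number of actions multiplies the number of parameters. Here that gives $\sqrt{p^{d_1+1}n}$, and our lower bound shows that this product is essentially unavoidable for exact TS. For factor models, \citet{kawale} analyzed a rank-one case, and \citet{lu} proposed an ensemble method without a regret bound.

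The second line linearizes a low-rank bandit around estimated subspaces \citep{jun,zhou,shi}. The closest result is due to \citet{jedra}, who reduce contextual matrix bandits to misspecified linear bandits. Misspecification can be amplified by the square root of the dimension \citep{lsw}, which accounts for their exponent $3/4$. We avoid the amplification by cross-fitting, an idea from semiparametric statistics \citep{chern,newey}. Recent results of \citet{liu} cover single-index tensor models with regularly distributed arms, which is a different action model from ours.

The third line concerns failures of TS. It is known that TS neglects informative actions that cannot be optimal \citep{rvr18}, and Theorem~\ref{thm:budget} builds on that effect. \citet{phan} used forced exploration to repair errors of approximate inference; here it is needed even when inference is exact. Our contextual lower bound uses dense graphs made of large induced matchings \citep{rs}. We adapt the geometric construction of \citet{ams}, which descends from \citet{behrend}.

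Section~\ref{sec:notation} fixes notation. Section~\ref{sec:forced} describes \texttt{forced TS} and its guarantee, and Section~\ref{sec:exact} treats exact TS. The proofs are in the supplement.

\section{Notation and Tensor Algebra}\label{sec:notation}

Let $d\ge2$, $[k]=\{1,\dots,k\}$, $\Omega=[p_1]\times\dots\times[p_d]$ and $p=\max_jp_j\ge2$. We regard a tensor as a function $\cX:\Omega\to\RR$, with inner product $\langle\cX,\cY\rangle=\sum_b\cX(b)\cY(b)$, Frobenius norm $\|\cX\|_F$ and largest absolute entry $\|\cX\|_\infty$. We write $\avg$ for a uniform average, and $\|f\|_2=(\avg f^2)^{1/2}$ for a function on a finite set. The Euclidean or operator norm is $\|\cdot\|$. For a random variable, $\|Y\|_{L^q}=(\EE|Y|^q)^{1/q}$.

For $b\in\Omega$ and $J\subseteq[d]$, let $b_J=(b_j)_{j\in J}$ and $b_{-j}=b_{[d]\setminus\{j\}}$. If $\mu$ is a distribution on $\Omega$, then $\mu_J$ is the law of $b_J$. The matricization $\cM_j(\cX)$ has rows indexed by $b_j$ and columns indexed by $b_{-j}$. A core $\cS\in\RR^{r_1\times\dots\times r_d}$ defines the multilinear form $\cS(v_1,\dots,v_d)=\langle\cS,v_1\otimes\dots\otimes v_d\rangle$. If $\cM_j(\cX)$ has rank $r_j$ for each $j$, then $\cX$ has a Tucker decomposition
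\begin{equation}\label{eq:tucker}
\cX(b)=\cS\big(u_1(b_1),\dots,u_d(b_d)\big),\qquad u_j:[p_j]\to\RR^{r_j}.
\end{equation}
For $\sigma\in(0,1]$, let $\TT(r,\sigma)$ be the set of nonzero tensors with $\|\cX\|_\infty\le1$ such that every $\cM_j(\cX)$ has rank at most $r$ and all its nonzero singular values are at least $\sigma|\Omega|^{1/2}$. For a horizon $n\ge2$ we put $L=\lceil\log(pn)\rceil$.

\section{Thompson Sampling for Tensor Bandits}\label{sec:forced}

Write an entry as $b=(x,a)$. The context $x$ consists of the first $d_0\ge0$ coordinates and the action $a$ of the remaining $d_1\ge1$. The tensor $\cX$ is drawn once from a prior $P_0$. In round $t$ the agent sees $x_t$, chooses $a_t$, and receives
\[
y_t=\cX(b_t)+\epsilon_t,\qquad b_t=(x_t,a_t).
\]
Let $\cD_t=((b_s,y_s))_{s\le t}$, and let $a^*(x)$ maximize $\cX(x,\cdot)$, with a fixed rule for ties. The Bayes regret is
\[
\BR_n=\EE\sum_{t=1}^n\big[\cX(x_t,a^*(x_t))-\cX(b_t)\big].
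\]
Exact TS draws $a_t$ from $P_t^*(\cdot\mid x_t)$, where $P_t^*(a\mid x)=\PP(a^*(x)=a\mid\cD_{t-1})$.

\subsection{Forced Thompson Sampling}

Following \citet{zhou}, we allow an arbitrary sampler $Q_t(\cdot\mid x)$, determined by $\cD_{t-1}$, in place of $P_t^*$. A method with internal randomness, such as an ensemble, is covered by letting $Q_t$ be the conditional law of its output given the history and the context. Algorithm~\ref{alg} overrides the sampler in the \emph{forced rounds}
\[
\cE=\big\{t\ge1:\lfloor\sqrt{pt}\rfloor>\lfloor\sqrt{p(t-1)}\rfloor\big\}.
\]
At most $\sqrt{pn}$ of the first $n$ rounds are forced. The others are called \emph{sampling rounds}.

\begin{algorithm}[h]
\caption{\texttt{Forced TS}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a sampler $(Q_t)_{t\ge1}$, for example $Q_t=P_t^*$.
\FOR{$t=1,2,\dots$}
\STATE Observe $x_t$.
\STATE If $t\in\cE$, draw $a_t$ uniformly. Otherwise draw $a_t\sim Q_t(\cdot\mid x_t)$.
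\STATE Observe $y_t$ and add $(b_t,y_t)$ to the history.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis of Forced Thompson Sampling}

\begin{assumption}[Noise]\label{as:noise}
Given $\cX$, $\cD_{t-1}$ and $b_t$, the law of $\epsilon_t$ is a known function of $(\cX,b_t)$ and satisfies $\EE e^{s\epsilon_t}\le e^{s^2/2}$ for all $s\in\RR$.
\end{assumption}

\begin{assumption}[Contexts]\label{as:context}
Each $x_t$ is drawn, independently of $\cX$ and of the past, from a fixed law $\rho$. For some $\gamma\ge1$, we have $\rho(x)\ge1/(\gamma p_1\cdots p_{d_0})$ for all $x$.
\end{assumption}

\begin{assumption}[Low rank]\label{as:rank}
The prior is supported on $\TT(r,\sigma)$.
\end{assumption}

Assumption~\ref{as:noise} covers Gaussian and Bernoulli rewards. Assumption~\ref{as:context} is vacuous without context, and the agent need not know $\rho$. Assumption~\ref{as:rank} holds with constant $\sigma$ when typical entries have constant size and the matricizations have bounded rank and condition number. It permits any dependence among the core and the factors. In this section, $C$ and $c$ denote positive constants that depend only on $d$, $r$ and $\gamma$ and may change from line to line.

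Define two distributions on $\Omega$ and their Hellinger distance by
\[
\nu_t(x,a)=\rho(x)P_t^*(a\mid x),\quad \mu_t(x,a)=\rho(x)Q_t(a\mid x),\quad
H_t^2=\sum_b\big(\sqrt{\nu_t(b)}-\sqrt{\mu_t(b)}\big)^2 .
\]
For $d_0=0$, this $H_t$ is the one in \eqref{eq:old}. Let $B^*=(x^\circ,a^*(x^\circ))$, where $x^\circ\sim\rho$ is independent of everything else. Then $B^*$ has conditional law $\nu_t$ given $\cD_{t-1}$, for every $t$.

The main step is a confidence bound whose width is small at $B^*$. It is used only in the analysis.

\begin{lemma}\label{lem:conf}
Run Algorithm~\ref{alg} under Assumptions~\ref{as:noise}--\ref{as:context} with any prior, and fix $T\in[n]$. There are functions $\hat\cX:\Omega\to[-1,1]$ and $W:\Omega\to[0,2]$, determined by $\cD_{T-1}$, with the following properties.
\begin{enumerate}
\item[(a)] Given any $\cX\in\TT(r,\sigma)$, with probability at least $1-1/n$ we have $|\hat\cX(b)-\cX(b)|\le W(b)$ for all $b\in\Omega$.
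\item[(b)] $\displaystyle \EE W(B^*)\le C\sigma^{-d}L^{2^{d-1}+3}\sqrt{p/T}+\frac{CL}{T}\sum_{T/2\le t<T,\ t\notin\cE}\EE H_t^2$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:noise}--\ref{as:rank}, for every sampler and every $n\ge2$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\BR_n\le C\sigma^{-d}L^{2^{d-1}+3}\sqrt{pn}+\sum_{t\in[n]\setminus\cE}\EE\big[2H_t+CLH_t^2\big].
\end{equation}
If Assumption~\ref{as:rank} is replaced by $\EE\|\cX\|_\infty<\infty$, then \eqref{eq:main} holds after adding $4n\,\EE[(1+\|\cX\|_\infty)\one\{\cX\notin\TT(r,\sigma)\}]$ to its right side.
\end{theorem}

With the exact sampler, the sum in \eqref{eq:main} vanishes. The last assertion lets us treat Gaussian factor priors of the kind used by \citet{kawale} and \citet{zhou}.

\begin{corollary}\label{cor:gauss}
Let $p_1=\dots=p_d=p$ and let Assumptions~\ref{as:noise}--\ref{as:context} hold. In \eqref{eq:tucker}, let the rows $u_j(i)\sim N(m_{j,i},s_j^2I_r)$ be independent, with $\|m_{j,i}\|\le\beta$ and $s_j\in[1/\beta,\beta]$. Let the core be fixed or random, with the $r$ singular values of each matricization in $[1/\beta,\beta]$. Then Algorithm~\ref{alg} with $Q_t=P_t^*$ has $\BR_n=\tilde\cO(\sqrt{pn})$ for $2\le n\le e^{cp}$, where the constants may also depend on $\beta$.
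\end{corollary}

\begin{remark}
For a user$\times$day$\times$advertisement tensor, the earlier approach gives $\tilde\cO(p\sqrt n)$, which is informative only when $n\gg p^2$. Theorem~\ref{thm:main} is informative once $n$ exceeds $p$ by a logarithmic factor. If both context modes have size $p$, most contexts have not yet appeared by that time.
\end{remark}

The proof faces two difficulties. Forced rounds estimate the factor rows only to accuracy $\eta\approx(p/n)^{1/4}$. Linearizing at these estimates leaves a remainder of size $\eta^2\approx\sqrt{p/n}$, which is already the target accuracy, so no polynomial amplification can be tolerated. We use an independent estimate of the factors for each subset of modes, and orthogonalize the resulting feature spaces in an order set by the marginals of $\mu_t$. Each part of the regression is then independent of enough factors of the remainder for the errors to cancel.

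The second difficulty is that TS uses all past data. To be independent of $\mu_t$, the factor estimates must come from rounds \emph{after} $t$. They are then informative about $B^*$, and could give $B^*$ an unusually wide interval. However, the posterior probability of $B^*$ typically starts above $1/(np^d)$ and never exceeds one. Among $L$ consecutive stages there is therefore one in which it grows by only a constant factor, and that stage gives a narrow interval. This step takes the place of the entropy bound in the information-theoretic analysis.

\section{Exact Thompson Sampling and Regret Analysis}\label{sec:exact}

In this section $p_1=\dots=p_d=p\ge4$, contexts are uniform, and the noise is standard Gaussian. We first quantify how often a policy has to depart from TS.

\begin{theorem}\label{thm:budget}
There are $c,\sigma>0$, depending only on $d$, with the following property. For every $k\in[d_1]$ and $0\le m\le n$, there is a prior on $\TT(2,\sigma)$ under which every policy that follows exact TS in all but at most $m$ rounds has
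\[
\BR_n\ge c\min\big\{n,\ n(p/m)^{k/2},\ \sqrt{p^kn}\big\}.
\]
The exceptional rounds and their actions may be chosen adaptively, and $p/0=\infty$.
\end{theorem}

Taking $k=1$ and $m=n$ recovers the usual lower bound $c\min\{n,\sqrt{pn}\}$ for all policies, so Theorem~\ref{thm:main} is optimal up to logarithms. If $d_1\ge2$, taking $k=2$ shows that $\sqrt{pn}/A$ departures leave regret at least $c\min\{n,A\sqrt{pn},p\sqrt n\}$. The schedule $\cE$ therefore has the right size.

With a single decision mode, Theorem~\ref{thm:budget} does not distinguish TS from an optimal policy. One might hope that random contexts then supply enough exploration. The next theorem rules this out.

\begin{theorem}\label{thm:exact}
Let $D=d_1+\min\{d_0,1\}$, and run exact TS with the true prior.
\begin{enumerate}
\item[(a)] For every prior on $\TT(r,\sigma)$, we have $\BR_n\le C\sqrt{p^DnL}$, where $C$ depends only on $d$ and $r$.
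\item[(b)] For every $\varepsilon\in(0,1)$ there are $r=\cO(\varepsilon^{-3})$, $\sigma>0$ and $p_0$, depending only on $d$ and $\varepsilon$, such that whenever $p\ge p_0$ and $n\ge p^D$, some prior on $\TT(r,\sigma)$ gives
\[
\BR_n\ge p^{D/2-\varepsilon}\sqrt n .
\]
If $d_0=0$, the lower bound $c\sqrt{p^dn}$ holds with $r=2$.
\end{enumerate}
\end{theorem}

Part (a) follows from known arguments and is included to show that (b) is sharp.

\begin{remark}
For a matrix with $p$ users and $p$ items, running an independent bandit for each user gives regret $\tilde\cO(p\sqrt n)$. Under the prior in (b), exact TS has regret at least $p^{1-\varepsilon}\sqrt n$, although the rank and the condition number are constants. Under the same prior, \texttt{forced TS} has regret $\tilde\cO(\sqrt{pn})$.
\end{remark}

In the construction, a known low-rank penalty confines TS to a dense graph of user--item pairs. An unknown rank-one bonus is supported on a rectangle that meets this graph only in a large matching. Each matched user thus has one good item among many candidates. The matching is drawn through a hierarchy of random shifts. TS spreads its pulls almost evenly over the graph, and we show that its posterior then stays nearly flat for a long time.

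Some questions remain open. We do not bound $H_t$ for \texttt{tensor ensemble sampling}, and we do not give an efficient posterior sampler. The lower bounds use constructed priors, so they do not decide whether the forced rounds can be omitted in Corollary~\ref{cor:gauss}. We have not optimized the dependence on $r$ and $\sigma$, or the power of the logarithm.

\newpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

Section~\ref{sec:proofs} proves the theorems and the corollary. Section~\ref{sec:conf} proves Lemma~\ref{lem:conf}. Both rely on the lemmas of Section~\ref{sec:aux}, which can be read independently.

\section{Proofs of Main Theorems}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

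Suppose first that Assumption~\ref{as:rank} holds. The forced rounds contribute at most $2\sqrt{pn}$. Let $T$ be a sampling round, and take $\hat\cX$ and $W$ from Lemma~\ref{lem:conf}. They are determined by $\cD_{T-1}$, so $\EE\hat\cX(B^*)=\EE\langle\nu_T,\hat\cX\rangle$ and $\EE W(B^*)=\EE\langle\nu_T,W\rangle$. The expected regret in round $T$ is
\begin{equation}\label{eq:decomp}
\EE\cX(B^*)-\EE\langle\mu_T,\cX\rangle
=\EE(\cX-\hat\cX)(B^*)+\EE\langle\nu_T,\hat\cX-\cX\rangle+\EE\langle\nu_T-\mu_T,\cX\rangle .
\end{equation}
By Cauchy--Schwarz, $\sum_b|\nu_T(b)-\mu_T(b)|\le2H_T$. Hence Lemma~\ref{lem:conf}(a) bounds \eqref{eq:decomp} by $2\EE W(B^*)+4/n+2\EE H_T$. Insert Lemma~\ref{lem:conf}(b) and sum over $T$. Since $\sum_{T\le n}T^{-1/2}\le2\sqrt n$ and $\sum_{t<T\le2t}T^{-1}\le1$, we obtain \eqref{eq:main}.

For a general prior, split each expectation on the right of \eqref{eq:decomp} according to whether $\cX\in\TT(r,\sigma)$. Off this event, the three integrands sum to at most $4(1+\|\cX\|_\infty)$. The same quantity bounds the regret of a forced round. \hfill$\blacksquare$

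\subsection{Proof of Corollary~\ref{cor:gauss}}

Let $U_j$ be the $p\times r$ matrix with rows $u_j(i)$. Project its columns onto a $(p-r)$-dimensional subspace orthogonal to the columns of $\EE U_j$. The result is $s_j$ times a standard Gaussian matrix. The least singular value of a standard Gaussian $(p-r)\times r$ matrix is at least $\sqrt{p-r}-\sqrt r-s$ with probability $1-e^{-s^2/2}$. For $c$ small, $2\le n\le e^{cp}$ therefore implies that, with probability at least $1-n^{-2}$, all $U_j$ have least singular value at least $c'\sqrt p$. On this event all nonzero singular values of $\cM_j(\cX)$ are at least $c''p^{d/2}$.

Gaussian tail bounds on the rows give $\EE\|\cX\|_\infty^2\le CL^d$. They also give $\|\cX\|_\infty\le A:=CL^{d/2}$ with probability at least $1-n^{-2}$, where $A\ge1$. Thus $\cX/A\in\TT(r,c''/A)$ with probability at least $1-2n^{-2}$. Dividing the rewards by $A$ leaves the algorithm unchanged and preserves Assumption~\ref{as:noise}. Apply the last assertion of Theorem~\ref{thm:main} to $\cX/A$. The additional term is $\cO(1)$ by Cauchy--Schwarz. \hfill$\blacksquare$

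\subsection{Proof of Theorem~\ref{thm:budget}}

Fix a set $J$ of $k$ decision modes. Let $s=\lceil p/2\rceil$ and $\delta=\min\{1,(s/m)^{1/2},(s^k/n)^{1/(2k)}\}$. Draw $\iota$ uniformly from $[s]^J$ and set
\[
\cX_\iota(b)=\frac12\prod_{j\in J}\one\{b_j\le s\}+\frac14\prod_{j\in J}\big(\one\{b_j>s\}+\delta\one\{b_j=\iota_j\}\big).
\]
For $k=1$ this tensor has rank one and entries in $[1/4,3/4]$. For $k\ge2$, the two factor vectors of each mode in $J$ form a matrix with least singular value at least $\sqrt p/2$, and Lemma~\ref{lem:cond} applies. In both cases $\cX_\iota\in\TT(2,\sigma)$ for some $\sigma=\sigma(d)$.

An action is optimal exactly when $b_J=\iota$, and otherwise loses at least $\delta/4$. In particular, on every history a TS round plays $b_J\in[s]^J$. Let $\cX_0$ be the tensor obtained by setting $\delta=0$. Let $\PP_\iota$ and $\PP_0$ be the laws of $\cD_n$ when the given policy is run on $\cX_\iota$ and $\cX_0$. If exactly $l$ coordinates of $b_J$ lie in $[s]$, then $\avg_\iota(\cX_\iota-\cX_0)(b)^2$ equals $(\delta^2/s)^l/16$ for $l\ge1$, and equals $0$ for $l=0$. The chain rule gives
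\[
\avg_\iota\mathrm{KL}(\PP_0\,\|\,\PP_\iota)\le\frac1{32}\Big(\frac{m\delta^2}{s}+\frac{n\delta^{2k}}{s^k}\Big)\le\frac1{16}.
\]
Under $\PP_0$, the expected fraction of rounds with $b_J=\iota$, averaged over $\iota$, is at most $s^{-k}\le1/2$. By Pinsker's and Jensen's inequalities, the same average under $\PP_\iota$ is at most $1/2+\sqrt{1/32}<3/4$. Hence $\BR_n\ge n\delta/16$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:exact}}

\paragraph{Part (a).}
For $d_0=0$, rescale the rewards and apply \citet[Theorem~36.1]{ls}: with $K$ arms, means in $[0,1]$ and 1-sub-Gaussian noise, TS has $\BR_n\le C\sqrt{Kn\log n}$ for every prior.

For $d_0\ge1$ we use the decoupling argument of \citet{zhang} and \citet{neu}. Let $\bar\cX_t=\EE[\cX\mid\cD_{t-1}]$. Conditionally on $\cD_{t-1}$ and $x_t=x$, the expected regret in round $t$ is
\[
\sum_a\EE\big[\one\{a^*(x)=a\}(\cX-\bar\cX_t)(x,a)\big]\le\sum_a\sqrt{P_t^*(a\mid x)\,\mathrm{Var}(\cX(x,a))}.
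\]
By Cauchy--Schwarz, $\BR_n^2\le p^{d_1}n\sum_t\EE(\cX-\bar\cX_t)(b_t)^2$.

Let $\cN$ be the net of Section~\ref{sec:rows}. Put $\ell_t(F)=\sum_{s\le t}[(F(b_s)-y_s)^2-\epsilon_s^2]$ and $\Phi_t=\sum_{F\in\cN}e^{-\ell_t(F)/4}$. The weights $\pi_t(F)=e^{-\ell_{t-1}(F)/4}/\Phi_{t-1}$ are determined by $\cD_{t-1}$, because the terms $\epsilon_s^2$ cancel. By \eqref{eq:mgf} and Jensen's inequality,
\[
\EE\log\frac{\Phi_t}{\Phi_{t-1}}\le-\frac1{16}\EE\sum_F\pi_t(F)(F-\cX)(b_t)^2\le-\frac1{16}\EE(\cX-\bar\cX_t)(b_t)^2 .
\]
The last step holds because $b_t$ and $\cX$ are independent given $\cD_{t-1}$ and the posterior mean minimizes squared error. Using the net point closest to $\cX$ gives $\EE\log\Phi_n\ge-1/4$. Therefore $\sum_t\EE(\cX-\bar\cX_t)(b_t)^2\le16\log|\cN|+4\le CpL$, which proves (a).

\paragraph{Part (b).}
For $d_0=0$, apply Theorem~\ref{thm:budget} with $k=d$ and $m=0$. Now let $d_0\ge1$ and $k=\lceil4/\varepsilon\rceil$. In the rest of this proof, constants depend only on $d$ and $k$, and $p$ is sufficiently large.

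\medskip\noindent\textbf{Step 1: a random induced matching.}
Let $s$ be the largest integer for which $\mathbb I=([2s]^k\times[4ks^2])^k$ has at most $p/2$ elements. Put $\mathbb A=[s]^k$ and $N=s^k$. Then $|\mathbb I|\ge cp$ and $N^{k+2}\le p\le CN^{k+2}$. For $i=(v^\ell,\alpha_\ell)_{\ell\le k}$ and $i'=(v'^\ell,\alpha'_\ell)_{\ell\le k}$ in $\mathbb I$, define the integers
\[
g_\ell(i,i')=\|v'^\ell-v^\ell\|^2+\alpha_\ell-\alpha'_\ell,\qquad\ell\in[k].
\]
For words $\xi,z\in\mathbb A^k$, define two elements of $\mathbb I$:
\[
\row(\xi,z)=\big(\xi^\ell,\ 2\langle z^\ell,\xi^\ell\rangle+\|z^\ell\|^2\big)_{\ell\le k},\qquad
\col(\xi,z)=\big(\xi^\ell+z^\ell,\ 2\langle z^\ell,\xi^\ell+z^\ell\rangle\big)_{\ell\le k}.
\]
Expanding the square shows that
\begin{equation}\label{eq:behrend}
z^\ell=z'^\ell\quad\Longrightarrow\quad g_\ell\big(\row(\xi,z),\col(\xi',z')\big)=\|\xi^\ell-\xi'^\ell\|^2 .
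\end{equation}

Attach an independent uniform symbol from $\mathbb A$ to each word over $\mathbb A$ of length $0,\dots,k-1$. Let $z_*(\xi)\in\mathbb A^k$ be the word whose $\ell$th letter is the symbol attached to $(\xi^1,\dots,\xi^{\ell-1})$. Independently, draw $\iota_*$ uniformly from $[\lfloor p/2\rfloor]^{d_1-1}$. Let $M$ be the size of this set, so $M=1$ if $d_1=1$. Put $\mathsf R=\{\row(\xi,z_*(\xi))\}_{\xi}$ and $\mathsf C=\{\col(\xi,z_*(\xi))\}_\xi$, and define
\[
\cY(i,i',\iota)=\one\{i\in\mathsf R\}\one\{i'\in\mathsf C\}\one\{\iota=\iota_*\}-\sum_{\ell=1}^kg_\ell(i,i')^2 .
\]
Call $(\row(\xi,z),\col(\xi,z),\iota)$ the \emph{candidate} $(\iota,\xi,z)$. Distinct triples give distinct candidates. A candidate is \emph{correct} if $\iota=\iota_*$ and $z=z_*(\xi)$.

If $\xi\ne\xi'$ first differ at position $\ell$, then $z_*(\xi)^\ell=z_*(\xi')^\ell$, so the value in \eqref{eq:behrend} is nonzero. It follows that $\cY=1$ at correct candidates and $\cY\le0$ everywhere else. By \eqref{eq:behrend}, all $g_\ell$ vanish at every candidate, so $\cY=0$ at incorrect candidates.

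\medskip\noindent\textbf{Step 2: a well-conditioned tensor.}
For a small constant $c_0\in(0,1]$ chosen below, let
\begin{equation}\label{eq:Delta}
\Delta^2=\frac{c_0\,pMN^{k-1}}{n\log p}.
\end{equation}
Since $n\ge p^{d_1+1}$, we have $\Delta^2\le N^{k-1}/p\le N^{-3}$, and so $\Delta\le s^{-6}$. Each $g_\ell$ is a sum of $k+2$ rank-one matrices with entries bounded by $Cs^2$. Thus $\cY$ is a sum of $R=1+k(k+2)^2$ rank-one tensors of order $d_1+1$ with entries bounded by $Cs^4$. For large $p$ we may therefore write $4R\Delta\cY=\sum_{l=1}^R\bigotimes_jf_{j,l}$ with $\|f_{j,l}\|_\infty\le1$.

Let $J$ consist of mode $1$ and all decision modes. In each mode of $J$, designate a block of \emph{live} indices. This is a copy of $\mathbb I$ in mode $1$ (for $i$) and in mode $d$ (for $i'$), and a copy of $[\lfloor p/2\rfloor]$ in the other decision modes (for $\iota$). Split the remaining indices of the mode into nearly equal blocks $E_0,\dots,E_R$. Extend $f_{j,l}$ outside the live block as the indicator of $E_l$. Call an entry live if its coordinates in $J$ are all live. Call an action \emph{default} if all its coordinates lie in $E_0$. Set
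\[
\cX(b)=\frac1{4R}\sum_{l=1}^R\prod_{j\in J}f_{j,l}(b_j)+\frac12\one\{b\text{ is live}\}+\frac{1+\Delta}2\one\{a\text{ is default}\},\qquad b=(x,a).
\]
Live entries have value $1/2+\Delta\cY\in[1/4,3/4]$. Default actions have value $(1+\Delta)/2$ at every context. All other entries are at most $1/4$ in absolute value.

The tensor is a sum of $R+2$ rank-one terms. For $j\in J$, its factor matrix $F_j$ has as columns $f_{j,1},\dots,f_{j,R}$, the indicator of the live block, and a last column that is $\one$ in mode $1$ and the indicator of $E_0$ in a decision mode. All blocks have at least $cp$ indices. For $v\in\RR^{R+2}$, the values of $F_jv$ on $E_0$ give $|v_{R+2}|\le C\|F_jv\|/\sqrt p$. The values on $E_1,\dots,E_R$ then give the same bound for $v_1,\dots,v_R$, and the values on the live block give it for $v_{R+1}$. By Lemma~\ref{lem:cond}, $\cX\in\TT(R+2,\sigma)$ for a constant $\sigma>0$.

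If the first context coordinate lies in $\mathsf R$, the unique optimal action is given by the corresponding correct candidate. Otherwise the optimal actions are the default ones. Hence TS plays only candidates and default actions. In any round, it plays a given candidate with probability $1/p$ times the posterior probability that this candidate is correct. Rewards of default actions carry no information.

\medskip\noindent\textbf{Step 3: the posterior.}
Let $\PP_0$ be the law of the history when the same policy is run, but every candidate has mean $1/2$. Consider the tree of all prefixes of the strings $(\iota,z^1,\xi^1,\dots,z^k,\xi^k)$. Its leaves are the candidates. At a given time, let $\Lambda_f$ for a leaf $f$ be the product of $\exp(\Delta(y_t-1/2)-\Delta^2/2)$ over the rounds so far in which $f$ was played. If a vertex $v$ ends in a letter $z^\ell$, call it a \emph{product vertex} of level $\ell$, and let $\Lambda_v$ be the product of the values at its children. At every other internal vertex, let $\Lambda_v$ be the average of the values at its children.

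The subtrees below a product vertex involve disjoint sets of hidden symbols. By independence, $\Lambda_{\rm root}$ is the prior expectation of $\prod_{f\text{ correct}}\Lambda_f$. It is therefore the density of the Bayesian law of the history with respect to $\PP_0$.

For a leaf $f$ below $v$, define $\pi(f\mid v)$ as a product over the averaging vertices on the path from $v$ to $f$. Each such vertex contributes the value at its child on the path, divided by the sum of the values at all its children. When $\Lambda_v$ is expanded as a polynomial in the leaf values, $\pi(f\mid v)$ is the fraction contributed by the monomials containing $\Lambda_f$. Consequently $\pi(f\mid{\rm root})$ is the posterior probability that $f$ is correct. Moreover, playing $f$ and observing $y$ multiplies $\Lambda_v$ by
\begin{equation}\label{eq:update}
1+\pi(f\mid v)(\zeta-1),\qquad\zeta=\exp\big(\Delta(y-1/2)-\Delta^2/2\big).
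\end{equation}

\medskip\noindent\textbf{Step 4: the posterior stays flat.}
Let $\tau$ be the first round after which $|\log\Lambda_v|>1$ at some product vertex. Before this happens, all internal vertices have values in $[1/e,e]$. At the start of any round $t\le\tau$, every product vertex $v$ of level $\ell$ and every leaf $f$ below it therefore satisfy
\begin{equation}\label{eq:flat}
\pi(f\mid{\rm root})\le\frac{e^{2k+2}}{MN^k},\qquad\pi(f\mid v)\le\Big(\frac{e^2}N\Big)^{k-\ell}.
\end{equation}
There are $N^{2(k-\ell)+1}$ such leaves. Hence
\begin{equation}\label{eq:qv}
\sum_{f\text{ below }v}\frac{\pi(f\mid{\rm root})}p\,\pi(f\mid v)^2\le\frac C{pMN^{k-1}}.
\end{equation}

Under $\PP_0$ we have $\EE_0\zeta=1$. For $\pi\in[0,1]$ and $2\le|u|\le1/\Delta$, Taylor's formula gives
\[
\EE_0\big(1+\pi(\zeta-1)\big)^u\le1+u^2\pi^2\,\EE_0\big[(\zeta-1)^2\max\{1,\zeta^{u-2}\}\big]\le1+Cu^2\pi^2\Delta^2 .
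\]
The last step uses Cauchy--Schwarz, $\EE_0(\zeta-1)^4\le C\Delta^4$ and $\EE_0\zeta^{2u-4}\le C$. Take $u=2(d+2)\log p$, which is at most $1/\Delta$ for large $p$. Combining the last display with \eqref{eq:update}, \eqref{eq:qv} and \eqref{eq:Delta}, the value of $\Lambda_v$ after round $n\wedge\tau$ satisfies
\[
\EE_0\Lambda_v^{\pm u}\le\exp(Cc_0u^2/\log p)\le e^{u/2},
\]
provided that $c_0$ is small. By Markov's inequality, $|\log\Lambda_v|>1$ at that time with probability at most $2p^{-d-2}$. There are at most $kMN^{2k}\le kp^d$ product vertices, so $\PP_0(\tau>n)\ge1/2$. On this event $\Lambda_{\rm root}\ge1/e$. Under the Bayesian law, therefore, $\PP(\tau>n)\ge1/(2e)$.

\medskip\noindent\textbf{Step 5: the regret.}
Condition on $\cX$ and on a history $\cD_{t-1}$ with $\tau\ge t$. The first context coordinate lies in $\mathsf R$ with probability $N^k/p$. In that case TS plays the correct candidate with probability at most $1/2$, by \eqref{eq:flat}, and otherwise loses at least $\Delta/2$. Thus
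\[
\BR_n\ge\frac{nN^k\Delta}{8ep}\ge c\sqrt{\frac{nMN^{3k-1}}{p\log p}}\ge c\sqrt{\frac{n\,p^{\,d_1+1-7/(k+2)}}{\log p}}.
\]
Since $7/(2k+4)<\varepsilon$, this exceeds $p^{(d_1+1)/2-\varepsilon}\sqrt n$ for large $p$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:conf}}\label{sec:conf}

Let $q=C_1L$ and $\omega=C_0\sigma^{-d}L^2\sqrt{p/T}$. We choose $C_1$ large enough for the union bounds below, and then choose $C_0$ large. If $\omega\ge2$, take $\hat\cX=0$ and $W=2$. Otherwise, since $d\ge2$,
\begin{equation}\label{eq:largeT}
\sqrt{T/p}\ge C_0L^2/(2\sigma^2).
\end{equation}

\noindent\textbf{Step 1: splitting the data.}
Let $h=\lfloor T/(8L)\rfloor$ and $t_k=\lceil T/2\rceil+2kh$ for $0\le k\le L$, so that $t_L\le T$. Stage $k\in[L]$ consists of the two intervals
\[
I_k=[t_{k-1},t_{k-1}+h),\qquad I_k'=[t_{k-1}+h,t_k).
\]
Every interval of $h$ rounds inside $[T/4,T]$ contains between $\frac12h\sqrt{p/T}-1$ and $2h\sqrt{p/T}+1$ forced rounds. By \eqref{eq:largeT}, it contains at least $h/2$ sampling rounds. It also contains $d2^d$ disjoint groups of $m$ forced rounds each, for some $m\ge c\sqrt{pT}/L$. Again by \eqref{eq:largeT}, this $m$ is large enough for Lemma~\ref{lem:rows}, and the quantity $\eta$ in that lemma satisfies
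\[
\eta^2\le CL^2\sqrt{p/T}\le1 .
\]

Use $m$ forced rounds before $t_0$ as the pilot sample of Lemma~\ref{lem:rows}. For each stage $k$, use the groups in $I_k'$ to form estimates $\hat w_j^\ell$, with one group for each $j\in[d]$ and $0\le\ell<2^d$. For each sampling round $t\in I_k$, apply the construction of Lemma~\ref{lem:kernel} to $\mu_t$ and these estimates. Call the result $(\kappa_t,\lambda_t)$, and put $\lambda_t=\infty$ off the support of $\mu_t$. These functions are determined by $\cD_{t_k-1}$. On every history,
\begin{equation}\label{eq:Gamma}
\sum_{b:\mu_t(b)>0}\mu_t(b)\lambda_t(b)\le\Gamma:=CL^{2^d}.
\end{equation}

\noindent\textbf{Step 2: bias.}
In this step and the next, condition on $\cX\in\TT(r,\sigma)$. For $t\in I_k$, the pilot and $\mu_t$ are determined by $\cD_{t-1}$. The groups in $I_k'$ are independent of one another and of $\cD_{t-1}$. On the event that the pilot succeeds, Lemma~\ref{lem:kernel}(iii) therefore applies conditionally on $\cD_{t-1}$. By a union bound, with probability at least $1-1/(2n)$,
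\begin{equation}\label{eq:bias}
\Big|\cX(b)-\sum_{b'}\mu_t(b')\kappa_t(b,b')\cX(b')\Big|\le C\sigma^{-d}L^2\sqrt{p/T}\,\big(1+\sqrt{\lambda_t(b)}\big)
\end{equation}
for all sampling rounds $t\in\bigcup_kI_k$ and all $b$ with $\lambda_t(b)<\infty$.

\medskip\noindent\textbf{Step 3: the estimator.}
Given $\cX$, the observations of the forced rounds are independent and identically distributed, and can be generated in advance. Let $\cF_t$ be generated by $\cD_t$ together with all these observations, past and future. For a sampling round $t\in I_k$, the functions $\kappa_t$ and $\lambda_t$ are $\cF_{t-1}$-measurable. Given $\cF_{t-1}$, the entry $b_t$ still has law $\mu_t$, and its noise has the law in Assumption~\ref{as:noise}. Thus $\zeta_t(b)=\kappa_t(b,b_t)y_t$ has conditional mean equal to the sum in \eqref{eq:bias}. By Lemma~\ref{lem:kernel}(ii), its conditional second moment is at most $4p\lambda_t(b)$.

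Let $N=\lceil h/8\rceil$. Fix $b$, $k$ and a threshold $\theta\in\{1,2,4,\dots\}$ with $\theta\le n$. Select the sampling rounds $t\in I_k$ with $\lambda_t(b)\le\theta$, stopping after $N$ of them. The selection is predictable for $(\cF_t)$. Clip each selected $\zeta_t(b)$ to $[-A,A]$, where $A=\sqrt{p\theta N/L}$. This changes its conditional mean by at most $4p\theta/A$.

The centered clipped variables are martingale differences bounded by $2A$, with total conditional variance at most $4Np\theta$. By Freedman's inequality, their sum is at most $C\sqrt{Np\theta L}$ in absolute value, with probability at least $1-e^{-q}$. With probability at least $1-1/(2n)$, this holds for all $(b,k,\theta)$. Combining it with \eqref{eq:bias}, whenever $N$ rounds are selected, the average of the clipped variables differs from $\cX(b)$ by at most
\[
C\sqrt{p\theta L/N}+C\sigma^{-d}L^2\sqrt{p\theta/T}\le\omega\sqrt\theta .
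\]

Let $\theta(b)$ be the least $\theta\in\{1,2,4,\dots\}$ for which some $I_k$ has at least $N$ sampling rounds with $\lambda_t(b)\le\theta$, or $\infty$ if there is none. If $\theta(b)\le n$, let $\hat\cX(b)$ be the corresponding average from the first such stage, clipped to $[-1,1]$. Otherwise let $\hat\cX(b)=0$. Put $W(b)=\min\{2,\omega\sqrt{\theta(b)}\}$. Since $\omega\sqrt n\ge2$, part (a) follows.

\medskip\noindent\textbf{Step 4: the width at $B^*$.}
We now work under the joint law with the prior. Let $\pi_t=\nu_t(B^*)$, which is positive almost surely. For any $f:\Omega\to[0,\infty)$ determined by $\cD_{t-1}$,
\begin{equation}\label{eq:tower}
\EE\big[f(B^*)/\pi_t\big]\le\EE\sum_bf(b).
\end{equation}
For a sampling round $t$, let $G_t$ be the event $\{\mu_t(B^*)\ge\nu_t(B^*)/4\}$. Whenever $\mu_t(b)<\nu_t(b)/4$, we have $\nu_t(b)\le4(\sqrt{\nu_t(b)}-\sqrt{\mu_t(b)})^2$. Hence $\PP(G_t^c)\le4\EE H_t^2$.

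Let $F$ be the event that $\pi_{t_0}<1/(np^d)$, or that $G_t$ fails in more than $h/4$ of the sampling rounds in $\bigcup_kI_k$. By Markov's inequality,
\begin{equation}\label{eq:F}
\PP(F)\le\frac1n+\frac{16}h\sum_{T/2\le t<T,\ t\notin\cE}\EE H_t^2 .
\end{equation}

Let $t\in I_k$ be a sampling round. Applying \eqref{eq:tower} at times $t_k$ and $t$, and using \eqref{eq:Gamma}, we get
\[
\EE\Big[\one_{G_t}\lambda_t(B^*)\frac{\pi_t}{\pi_{t_k}}\Big]\le4\Gamma,\qquad\EE\Big[\frac{\pi_{t_{k-1}}}{\pi_t}\Big]\le1 .
\]
By Cauchy--Schwarz, the random variable
\[
Y=\frac1h\sum_{k=1}^L\ \sum_{t\in I_k\setminus\cE}\one_{G_t}\sqrt{\lambda_t(B^*)\,\pi_{t_{k-1}}/\pi_{t_k}}
\]
satisfies $\EE Y\le2L\sqrt\Gamma$.

Off $F$, we have $\prod_{k=1}^L\pi_{t_k}/\pi_{t_{k-1}}\le np^d\le e^{dL}$. Some stage $k$ therefore has $\pi_{t_k}/\pi_{t_{k-1}}\le e^d$. In this stage $G_t$ holds in at least $h/4$ sampling rounds of $I_k$, and the sum of $\sqrt{\lambda_t(B^*)}$ over these rounds is at most $e^{d/2}hY$. At most $h/8$ of them have $\sqrt{\lambda_t(B^*)}>8e^{d/2}Y$, so at least $N$ do not. Hence $\sqrt{\theta(B^*)}\le1+CY$ off $F$, and
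\[
\EE W(B^*)\le\omega\big(1+CL\sqrt\Gamma\big)+2\PP(F).
\]
Together with \eqref{eq:F}, this proves (b). \hfill$\blacksquare$

\section{Auxiliary Results}\label{sec:aux}

\subsection{Unbiased estimation of the factor rows}\label{sec:rows}

Fix a set $\cN\subseteq\TT(r,\sigma)$ that approximates every member of $\TT(r,\sigma)$ within $n^{-1/2}$ in $\|\cdot\|_\infty$, with $\log|\cN|\le CpL$. To construct it, use a Tucker decomposition with orthonormal factors. This has at most $dpr+r^d$ parameters, each bounded by $p^{d/2}$. Round them to a grid of mesh $(pn)^{-C}$, and keep one member of $\TT(r,\sigma)$ from each occupied cell. We also use the following consequence of Assumption~\ref{as:noise}. For $|\delta|\le2$,
\begin{equation}\label{eq:mgf}
\EE e^{-[(\delta-\epsilon_t)^2-\epsilon_t^2]/4}\le e^{-\delta^2/8}\le1-\delta^2/16,\qquad
\EE e^{[(\delta-\epsilon_t)^2-\epsilon_t^2]/4}\le e^{3\delta^2/8}.
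\end{equation}
In a forced round, $b_t$ has a fixed law $\upsilon$ with $\upsilon(b)\ge1/(\gamma|\Omega|)$. When a mode $j$ is fixed, we write $\cX(i,z)$ for the entry with $b_j=i$ and $b_{-j}=z$.

\begin{lemma}\label{lem:rows}
Let $\cX\in\TT(r,\sigma)$, $q\ge L$ and $Cqp/\sigma^2\le m\le n$, with $C$ large. From a pilot sample of $m$ forced rounds one can compute $\RR^r$-valued functions $\psi_j$ of $b_{-j}$ such that the vectors $w_j(i)=\avg_z\cX(i,z)\psi_j(z)$ have the following properties.
\begin{enumerate}
\item[(i)] $\|w_j(i)\|\le1$ for all $i$ and $j$.
\item[(ii)] With probability at least $1-2e^{-q}$, there is a core $\cG$ with $\|\cG\|_F\le(2/\sigma)^d$ such that $\cX(b)=\cG(w_1(b_1),\dots,w_d(b_d))$ for all $b$.
\item[(iii)] Any further $m$ forced rounds give an estimate $\hat w_j$ such that, conditionally on the pilot,
\begin{equation}\label{eq:moment}
\|\langle v,\hat w_j-w_j\rangle\|_{L^q}\le\eta\|v\|\quad\text{for all }v\in\RR^{p_jr},
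\end{equation}
where $\eta=C\sqrt{qp/m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tilde\cX$ minimize the sum of squared residuals on the pilot sample over $\cN$. Equivalently, it minimizes $\ell(F)=\sum_t[(F(b_t)-y_t)^2-\epsilon_t^2]$. By \eqref{eq:mgf}, $\EE e^{-\ell(F)/4}\le\exp(-m\|F-\cX\|_2^2/(16\gamma))$. For the net point $F_0$ closest to $\cX$, we have $\EE e^{\ell(F_0)/4}\le e$. Markov's inequality and a union bound show that, with probability at least $1-2e^{-q}$,
\[
\frac{m\|\tilde\cX-\cX\|_2^2}{16\gamma}-\log|\cN|-q\le\frac{\ell(\tilde\cX)}4\le\frac{\ell(F_0)}4\le1+q .
\]
On this event $\|\tilde\cX-\cX\|_2\le\sigma/2$.

Let the coordinates of $\psi_j$ be the right singular vectors of $\cM_j(\tilde\cX)$ with nonzero singular value, normalized in $\|\cdot\|_2$ and padded with zeros. Bessel's inequality gives (i). Since $\tilde\cX\in\TT(r,\sigma)$, we also have $\sigma^2\|\psi_j(z)\|^2\le\avg_i\tilde\cX(i,z)^2\le1$.

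For (ii), choose \eqref{eq:tucker} so that the coordinates of each $u_j$ are orthonormal in $\|\cdot\|_2$. Then $\|\cS\|_F=\|\cX\|_2\le1$. Each coordinate of $w_j$ lies in the column space of $\cM_j(\cX)$, so $w_j(i)=B_ju_j(i)$ with $B_j=\avg_iw_j(i)u_j(i)^\top$. For a unit vector $v\in\RR^{r_j}$, let $g(z)=\avg_i\langle v,u_j(i)\rangle\cX(i,z)$. Then $\|g\|_2\ge\sigma$. Replacing $\cX$ by $\tilde\cX$ in this formula gives a function in the span of the coordinates of $\psi_j$, within distance $\sigma/2$ of $g$. Hence $\|B_jv\|=\|\avg_zg(z)\psi_j(z)\|\ge\sigma/2$. Thus $B_j$ has a left inverse $A_j$ with $\|A_j\|\le2/\sigma$, and we take $\cG(v_1,\dots,v_d)=\cS(A_1v_1,\dots,A_dv_d)$.

For (iii), sum over the new rounds to define
\[
\hat w_j(i)=\frac1m\sum_t\frac{p_jy_t}{|\Omega|\upsilon(b_t)}\one\{b_{t,j}=i\}\,\psi_j(b_{t,-j}).
\]
This estimate is unbiased. Moreover $\langle v,\hat w_j\rangle$ is the average of independent variables $y_tf(b_t)$, where $\EE f(b_t)^2\le\gamma p\|v\|^2$ and $\|f\|_\infty\le\gamma p\|v\|/\sigma$. Since $\EE[|y_t|^k\mid b_t]\le C^kk!$ for all $k\ge2$, Bernstein's inequality bounds the left side of \eqref{eq:moment} by $C(\sqrt{qp/m}+qp/(\sigma m))\|v\|$. The first term dominates because $m\ge qp/\sigma^2$.
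\end{proof}

\subsection{Regression without amplification of the remainder}

\begin{lemma}\label{lem:chaos}
Let $q\ge2$, and let $\xi_1,\dots,\xi_s$ be independent random vectors with $\|\langle v,\xi_i\rangle\|_{L^q}\le\eta\|v\|$ for all $v$ and $i$. Then every fixed tensor $\cT$ satisfies $\|\langle\cT,\xi_1\otimes\dots\otimes\xi_s\rangle\|_{L^q}\le\eta^s\|\cT\|_F$.
\end{lemma}

\begin{proof}
Let $\cT_l$ be the slices of $\cT$ along its last mode, and let $Y_l=\langle\cT_l,\xi_1\otimes\dots\otimes\xi_{s-1}\rangle$. Integrating over $\xi_s$ bounds the norm by $\eta\|\sum_lY_l^2\|_{L^{q/2}}^{1/2}\le\eta(\sum_l\|Y_l\|_{L^q}^2)^{1/2}$. The claim follows by induction.
\end{proof}

\begin{lemma}\label{lem:kernel}
Let $\mu$ be a distribution on $\Omega$, and let $\hat w_j^\ell:[p_j]\to\RR^r$ be given for $j\in[d]$ and $0\le\ell<2^d$. From these one can construct a kernel $\kappa(b,b')$ and a function $\lambda(b)\ge0$ on the support of $\mu$ such that
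\begin{enumerate}
\item[(i)] $\sum_b\mu(b)\lambda(b)\le CL^{2^d}$;
\item[(ii)] $\sum_{b'}\mu(b')\kappa(b,b')^2\le2p\lambda(b)$ for all $b$ in the support.
\end{enumerate}
Suppose further that $\mu$ is fixed, that $\cX(b)=\cG(w_1(b_1),\dots,w_d(b_d))$ with $\|w_j(i)\|\le1$, and that the $d2^d$ functions $\hat w_j^\ell$ are independent and satisfy \eqref{eq:moment} with $q\ge2$ and $\eta\le1$. Then
\begin{enumerate}
\item[(iii)] with probability at least $1-Cp^de^{-q}$, all $b$ in the support satisfy
\[
\Big|\cX(b)-\sum_{b'}\mu(b')\kappa(b,b')\cX(b')\Big|\le C\|\cG\|_F\,\eta^2\big(1+\sqrt{\lambda(b)}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We call $(\hat w_j^\ell)_{j\in[d]}$ the \emph{copy} $\ell$.

\medskip\noindent\textbf{Step 1: construction.}
We first make the marginals of $\mu$ nearly uniform by a dyadic partition, in the spirit of \citet{anstv}. Let $\bar\tau=\lceil\log_2p\rceil$. For $J\subseteq[d]$ and $b$ in the support, put
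\[
\tau_J(b)=\min\big\{\lfloor\log_2(1/\mu_J(b_J))\rfloor,\ \bar\tau\big\},\qquad\text{so that }\tau_\emptyset=0 .
\]
Partition the support into at most $(\bar\tau+1)^{2^d}$ classes on which every $\tau_J$ is constant. Set $\kappa=0$ between different classes, and fix a class $\cB$. For $b\in\cB$,
\begin{equation}\label{eq:marginal}
\mu_J(b_J)\le2^{-\tau_J}.
\end{equation}

List the subsets of $[d]$ as $J_0=\emptyset,J_1,\dots,J_{2^d-1}$, in nondecreasing lexicographic order of $(\tau_J,|J|)$. Write $\ind(J_\ell)=\ell$. Since $\tau_J$ is monotone in $J$, every set precedes its proper supersets. Call $J$ \emph{small} if $\tau_J<\bar\tau$ or $|J|\le1$. The small sets form an initial segment $J_0,\dots,J_g$. If $J$ is small, then $b_J$ takes at most $2^{\tau_J+1}$ values on $\cB$. Indeed, either each value has marginal mass above $2^{-\tau_J-1}$, or $|J|=1$ and $2^{\tau_J}\ge p$.

Give the functions on $\cB$ the inner product $\sum_{b\in\cB}\mu(b)f(b)f'(b)$. For $\ell\le g$, let $\cL_\ell$ be the space of functions
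\[
b\mapsto\Big\langle\beta(b_{J_\ell}),\ \bigotimes_{j\notin J_\ell}\hat w_j^\ell(b_j)\Big\rangle,
\]
where $\beta$ is an arbitrary tensor-valued function. Then $\dim\cL_\ell\le2^{\tau_{J_\ell}+1}r^d$. Put $\cV_\ell=\cL_\ell+\dots+\cL_g$ and $\cV_{g+1}=\{0\}$. Let $\kappa_\ell(b,b')=\sum_i\phi_i(b)\phi_i(b')$, where $(\phi_i)$ is an orthonormal basis of the orthogonal complement of $\cV_{\ell+1}$ in $\cV_\ell$. The kernel $\kappa_\ell$ depends only on the copies $\ell,\dots,g$, and
\begin{equation}\label{eq:kernel}
\sum_{b'\in\cB}\mu(b')\kappa_\ell(b,b')^2=\kappa_\ell(b,b),\qquad\sum_{b\in\cB}\mu(b)\kappa_\ell(b,b)\le\dim\cL_\ell .
\end{equation}
On $\cB$, define
\[
\kappa=\sum_{\ell=0}^g\kappa_\ell,\qquad\lambda(b)=\sum_{\ell=0}^g2^{-\tau_{J_\ell}}\kappa_\ell(b,b).
\]
By \eqref{eq:kernel}, each class contributes at most $2^{d+1}r^d$ to the sum in (i). The kernel $\kappa$ represents the orthogonal projection onto $\cV_0$. So the left side of (ii) equals $\kappa(b,b)\le2^{\bar\tau}\lambda(b)\le2p\lambda(b)$.

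\medskip\noindent\textbf{Step 2: an expansion of $\cX$.}
Write $\hat w_j^{-1}=w_j$. A \emph{term} is a function $b\mapsto\cG(v_1(b_1),\dots,v_d(b_d))$ on $\cB$, together with a list of distinct \emph{marked} modes $j_1,\dots,j_s$. With $K_i=\{j_1,\dots,j_i\}$ and $K_0=\emptyset$, we require that
\begin{itemize}
\item for $i\in[s]$, we have $v_{j_i}=\hat w_{j_i}^{l}-\hat w_{j_i}^{\ind(K_{i-1})}$ for some $-1\le l<\ind(K_{i-1})$;
\item for $j\notin K_s$, we have $v_j=\hat w_j^l$ for some $-1\le l<\ind(K_s)$.
\end{itemize}
The tensor $\cX$ is itself a term, with $s=0$.

Suppose that a term has $K_s=J_\ell$ with $\ell\le g$. Replace its unmarked arguments $v_j$ by $\hat w_j^\ell$, one at a time. By multilinearity, the term equals an element of $\cL_\ell$ plus $d-s$ differences. Each difference has one new argument $v_j-\hat w_j^\ell$, and we mark that mode. Its unmarked arguments use copies at most $\ell<\ind(K_s\cup\{j\})$, so it is again a term.

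Repeat this until no term has a small $K_s$. We obtain
\begin{equation}\label{eq:expansion}
\cX=V+\sum\cZ\quad\text{on }\cB,\qquad V\in\cV_0,
\end{equation}
where the sum has at most $d!$ terms $\cZ$. Each has $\ind(K_s)>g$, and in particular $s\ge2$. Which modes and copies occur in these terms depends only on $\mu$ and $\cB$.

By \eqref{eq:moment} and Markov's inequality, with probability at least $1-Cpe^{-q}$ we have $\|\hat w_j^\ell(i)-w_j(i)\|\le e\sqrt r\,\eta$ for all $i,j,\ell$. Call this event $A$. On $A$, marked arguments have rows of norm at most $C\eta$, and unmarked arguments have rows of norm at most $C$. Hence $|\cZ(b)|\le C\|\cG\|_F\eta^2$.

The projection fixes $V$. By \eqref{eq:expansion}, it remains to show that, for each $b\in\cB$, each $\ell\le g$ and each $\cZ$,
\begin{equation}\label{eq:goal}
\Big|\sum_{b'\in\cB}\mu(b')\kappa_\ell(b,b')\cZ(b')\Big|\le C\|\cG\|_F\,\eta^2\sqrt{\lambda(b)}
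\end{equation}
holds on $A$, except on an event of probability at most $e^{-q}$.

\medskip\noindent\textbf{Step 3: cancellation.}
Let $i\ge0$ be the least index with $\ind(K_i)\ge\ell$. It exists because $\ind(K_s)>g$. Write $K=K_i$. By the ordering of the subsets, $\tau_K\ge\tau_{J_\ell}$.

The arguments $v_{j_1},\dots,v_{j_i}$ involve only copies with index less than $\ell$. Condition on all $\hat w_j^l$ with $l\ge\ell$ or $j\notin K$. This fixes $\kappa_\ell$ and all arguments $v_j$ with $j\notin K$. The vectors $v_{j_1},\dots,v_{j_i}$ remain independent, and satisfy the hypothesis of Lemma~\ref{lem:chaos} with $2\eta$ in place of $\eta$.

The sum in \eqref{eq:goal} equals $\langle\cT,v_{j_1}\otimes\dots\otimes v_{j_i}\rangle$ for a tensor $\cT$ that is fixed by the conditioning. It has one block for each value $z$ of $b'_K$, namely
\[
\cT_z=\sum_{b'\in\cB:\,b'_K=z}\mu(b')\kappa_\ell(b,b')\,\cG_{b'},
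\]
where $\cG_{b'}$ is $\cG$ contracted with $v_j(b'_j)$ in every mode $j\notin K$. By Lemma~\ref{lem:chaos} and Markov's inequality, the sum is at most $e(2\eta)^i\|\cT\|_F$ in absolute value, except with probability $e^{-q}$. For $i=0$ this is trivial.

On $A$ we have $\|\cG_{b'}\|_F\le C\|\cG\|_F\eta^{s-i}$. Cauchy--Schwarz within each block, followed by \eqref{eq:marginal} and \eqref{eq:kernel}, gives
\[
\sum_z\Big(\sum_{b'\in\cB:\,b'_K=z}\mu(b')|\kappa_\ell(b,b')|\Big)^2\le2^{-\tau_K}\kappa_\ell(b,b)\le2^{-\tau_{J_\ell}}\kappa_\ell(b,b)\le\lambda(b).
\]
Therefore $\|\cT\|_F\le C\|\cG\|_F\eta^{s-i}\sqrt{\lambda(b)}$ on $A$. Since $s\ge2$ and $\eta\le1$, this proves \eqref{eq:goal}. A union bound over $b$, $\ell$ and $\cZ$ gives (iii).
\end{proof}

\subsection{Conditioning of a sum of rank-one tensors}

\begin{lemma}\label{lem:cond}
Let $p_1=\dots=p_d=p$ and $\cX=\sum_{l=1}^Rc_lf_{1,l}\otimes\dots\otimes f_{d,l}$, with $|c_l|\ge\alpha$ for some $\alpha\in(0,1]$. Let $J$ contain at least two modes. Suppose that $F_j=[f_{j,1},\dots,f_{j,R}]$ satisfies $\|F_jv\|\ge\alpha\sqrt p\|v\|$ for all $v$ when $j\in J$, and that $f_{j,l}=\one$ when $j\notin J$. Then every matricization of $\cX$ has rank at most $R$, and its nonzero singular values are at least $\alpha^{d+1}p^{d/2}$.
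\end{lemma}

\begin{proof}
For $j\in J$ we have $\cM_j(\cX)=F_j\,\mathrm{diag}(c_1,\dots,c_R)K^\top$. Up to the order of its rows, $K$ consists of $R$ distinct columns of the Kronecker product of the matrices $F_{j'}$, $j'\in J\setminus\{j\}$, with $d-|J|$ all-ones vectors. Its least singular value is thus at least $\alpha^{|J|-1}p^{(d-1)/2}$, which gives the claim for this mode. For $j\notin J$, the matricization has rank one and singular value $\|\cX\|_F$, which is at least the bound just obtained.
\end{proof}

\end{document}
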